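\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\rel}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}

\title{Verifying Diagonalisable Linear Systems from a Polytope of Initial Values is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
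\maketitle

\begin{abstract}
Prefix-independent $\omega$-regular properties are known to be decidable on a single orbit of a diagonalisable linear loop, because the trace of such an orbit is almost periodic. We show that verification becomes undecidable when the initial point ranges over a convex polytope, even if the system and the property are fixed and every trajectory is bounded. Our main result concerns continuous time. There are a rational matrix $A$, diagonalisable with purely imaginary eigenvalues, and convex polytopes $G$ and $T$, such that no algorithm decides, given a convex polytope $P$, whether some solution of $\dot\bv=A\bv$ leads from $P$ to $T$ without leaving $G$. Thus reachability under convex constraints, over unbounded time, is undecidable for harmonic oscillators with no switching and no control input. In discrete time we prove the same statement for a diagonalisable matrix with eigenvalues in the closed unit disc. For an orthogonal matrix we prove undecidability of a fixed prefix-independent \textsc{ltl} property with polyhedral predicates. The two reachability results transfer to Markov chains, viewed as transformers of distributions. The proofs are reductions from Hilbert's tenth problem, and the dimensions are fixed but large.
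\end{abstract}

\section{Introduction}

A linear loop repeatedly executes an assignment $\bv\leftarrow M\bv$. Given predicates on the program variables, each initial value produces an infinite word that records which predicates hold at each step. Almagor, Karimov, Kelmendi, Ouaknine, and Worrell~\cite{AKKOW} proved that if $M$ is rational and diagonalisable, the initial value is rational, and the predicates are semi-algebraic, then this word is almost periodic. Building on a theorem of Sem\"enov~\cite{Sem}, they deduced that it is decidable whether the word has a given prefix-independent $\omega$-regular property.

That theorem is about one execution. A program is usually required to be correct for all inputs that satisfy a precondition, and the initial state of a physical system is usually known only to lie in some range. The basic question of this kind is whether the assertion can fail in
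\[
\mathbf{assume}\ \bv\in P;\quad \mathbf{while}\ \bv\in G\ \mathbf{do}\ \{\,\mathbf{assert}\ \bv\notin T;\ \bv\leftarrow M\bv\,\}.
\]
If it can, we say that $T$ is \emph{reachable from $P$ within $G$}. The same question can be asked of a differential equation $\dot\bv=A\bv$. It is then the reachability problem for a hybrid automaton with one location, invariant $G$, and no jumps. Loop accelerators~\cite{JSS} and verification tools for hybrid systems~\cite{SpaceEx} answer these questions by over-approximation.

We consider the case in which $P$, $G$, and $T$ are \emph{polytopes}, by which we always mean bounded convex sets, not necessarily of full dimension, defined by finitely many non-strict linear inequalities with rational coefficients. There are good reasons to hope for an exact algorithm. The initial points that reach $T$ within $G$ at a given time form a convex set. It is decidable whether some trajectory stays in $G$ forever~\cite{Tiw,OSW}. Moreover, the published undecidability proofs for sets of initial points use Jordan blocks to count time, and a diagonalisable matrix has no such counter.

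Our main result is that the problem is undecidable even when every trajectory is a linear flow on a torus.

\begin{thm}\label{th:ode}
There exist a rational matrix $A$, diagonalisable with all eigenvalues on the imaginary axis, and polytopes $G$ and $T$, such that the following problem is undecidable. Given a polytope $P$, is $T$ reachable from $P$ within $G$ under $\dot\bv=A\bv$?
\end{thm}

After a real change of basis, such a system consists of uncoupled harmonic oscillators and constants. Incommensurable frequencies are essential here, since a periodic flow can be analysed in the first-order theory of the reals (cf.~\cite{LPY}).

Our second result is the counterpart for loops. It does not follow from the first by sampling, as the sampled matrix is not rational, and its proof uses different number theory.

\begin{thm}\label{th:loop}
There exist a rational matrix $M$, diagonalisable with all eigenvalues in the closed unit disc, and polytopes $G$ and $T$, such that the following problem is undecidable. Given a polytope $P$, is $T$ reachable from $P$ within $G$ under $\bv\leftarrow M\bv$?
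\end{thm}

Reachability is not prefix-independent, and in~\cite{AKKOW} it was the restriction to prefix-independent properties that removed the obstacles to an algorithm. Our third result shows that this restriction does not help for sets of initial values.

\begin{thm}\label{th:prefix}
There exist a rational orthogonal matrix $M$ and a prefix-independent \textsc{ltl} formula $\Phi$, whose predicates are conjunctions of rational linear inequalities, such that the following problem is undecidable. Given a polytope $P$, does the orbit under $M$ of some point of $P$ satisfy $\Phi$?
\end{thm}

When $P$ is a single point, the last problem is decidable by~\cite{AKKOW}. Since $\neg\Phi$ is also prefix-independent, it is equally undecidable whether \emph{all} orbits from $P$ satisfy a fixed prefix-independent specification. Theorems~\ref{th:loop} and~\ref{th:prefix} hold both for real and for rational initial values.

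The dimensions of our systems depend on a Diophantine representation of an undecidable set, and we make no attempt to keep them small. We do not know whether the matrix in Theorem~\ref{th:loop} can be taken orthogonal, or with only real eigenvalues.

\paragraph{Related Work}
The closest results are due to Karimov, Kelmendi, Ouaknine, and Worrell~\cite{KKOW22,KKOW24}. They show that it is undecidable whether some orbit from a semi-algebraic set hits a hyperplane a given number of times. In their reduction the initial set is non-convex and contains the Diophantine equation, and the unknowns are hitting times, made available by a Jordan block. They point out that the proof does not work for diagonalisable matrices, and that the same is true of an undecidability result of Derksen and Masser on sums of recurrences~\cite{DM}. Other undecidability results for linear dynamics use switching~\cite{AMP,HKPV}, a control input~\cite{FOPSW}, or a non-deterministic update~\cite{SLC}. In our systems the only choice is that of the initial point.

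Without the constraint $G$, reachability between polytopes in discrete time is decidable in dimension three~\cite{AOW}, and in every dimension it reduces to a question about a single orbit~\cite{KKOW24}. For a single orbit of a diagonalisable matrix, model checking all $\omega$-regular properties reduces to the Positivity Problem for simple recurrences~\cite{KKNOW}. Decision procedures for the latter have recently been announced; see~\cite{HJ} and the references there. Our results show that this positive theory does not extend from points to polytopes.

Several ingredients of the proofs have precedents. Recovering many approximate integers from one real variable goes back to Richardson~\cite{Ric}, whose expressions apply the sine function to non-linear arguments. Hieronymi~\cite{Hie} defines the integers from a discrete set with a dense image, using unrestricted first-order formulas. Units with prescribed ratios between their conjugates were used in simultaneous approximation by Cassels and Swinnerton-Dyer~\cite{CSD}. Linearising polynomial conditions by tensor powers is standard.

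\paragraph{Organisation}
Section~\ref{sec:defs} contains the definitions, a linearisation lemma, and a sketch of the proofs. Theorem~\ref{th:ode} is proved in Section~\ref{sec:ode}. Section~\ref{sec:rot} encodes Diophantine equations in the orbit of a rational rotation, and Section~\ref{sec:loops} deduces Theorems~\ref{th:loop} and~\ref{th:prefix}. These two sections do not depend on Section~\ref{sec:ode}. Section~\ref{sec:ext} treats targets given by a single inequality, and Markov chains.

\section{Linear systems and constrained reachability}\label{sec:defs}

A \emph{linear system} is given by a square rational matrix and a time domain. In discrete time the trajectories are $\bv(t)=M^t\bv(0)$ for $t\in\nat$. In continuous time they are $\bv(t)=e^{At}\bv(0)$ for real $t\ge0$. Diagonalisable means diagonalisable over $\mathbb C$. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Constrained reachability]
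The set $T$ is reachable from $P$ within $G$ if there are a trajectory $\bv$ and a time $\tau$ such that $\bv(0)\in P$, $\bv(\tau)\in T$, and $\bv(t)\in G$ for all times $0\le t\le\tau$.
\end{definition}

All our reductions start from the following theorem.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich, see~\cite{Mat}]
For every recursively enumerable set $W$ of positive integers there is a polynomial $F\in\intg[X_1,\ldots,X_r]$ such that $m\in W$ if and only if $F$ has a zero $(a_1,\ldots,a_r)$ in positive integers with $a_1=m$.
\end{theorem}

For the rest of the paper we fix an undecidable such set $W$, together with $F$ and $r$. Note that $\deg F\ge1$. In each reduction the positive integer $m$ is the only input, so constants that depend only on $F$ need not be computed.

\subsection{Horizon conditions}

A linear system can guess the state in which it will end, store the guess in constant variables, and have the target check it. The set $G$ can then compare the current state with the final one. We call the final time $\tau$ the \emph{horizon}.

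\begin{lemma}\label{lem:horizon}
Let $z$ be a trajectory of a linear system such that $z(0)$ is rational, all coordinates of $z(t)$ lie in $[-1,1]$, and the first coordinate is constantly $1$. Let $N\ge1$, and let $\mathcal G$ be a finite set of rational polynomials of degree at most $N$ in two copies of the coordinates. There are a linear system with the same time domain, and polytopes $G$ and $T$, with the following property.

From any finite set $\mathcal H$ of rational polynomials of degree at most $N$ one can compute a polytope $P$ such that $T$ is reachable from $P$ within $G$ if and only if some time $\tau$ satisfies
\begin{align*}
h(z(\tau))&\ge0 &&\text{for all } h\in\mathcal H,\\
g(z(t),z(\tau))&\ge0 &&\text{for all } g\in\mathcal G \text{ and all times } 0\le t\le\tau .
\end{align*}
The new matrix is diagonalisable if the old one is. Its eigenvalues are products of old eigenvalues in discrete time, and sums of old eigenvalues in continuous time.
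\end{lemma}

\begin{proof}
Let $V(t)=z(t)^{\otimes N}$. Its first coordinate is $1$, and every monomial of degree at most $N$ in $z(t)$ occurs among its coordinates. It evolves under the $N$-fold Kronecker product of the old matrix in discrete time, and under the $N$-fold Kronecker sum in continuous time. We take the tensor product of that matrix with an identity matrix, so that $V(t)\otimes y$ is a trajectory for every constant vector $y$ of the same length as $V$. The claims about the matrix follow.

If $y_1=1$, then both $V(t)$ and $y$ are subvectors of $V(t)\otimes y$. Choose rational linear forms $\hat g$ and $\hat h$ with
\[
g(z(t),z(\tau))=\hat g(V(t)\otimes V(\tau)),\qquad h(z(\tau))=\hat h(V(\tau)).
\]
Let $C$ be the set of states with all coordinates in $[-1,1]$ and first coordinate $1$. Let $G$ be the subset of $C$ on which all $\hat g$ are non-negative. Let $T$ be the subset of $G$ on which the two subvectors are equal. Finally, let $P$ consist of the points $V(0)\otimes y$ such that $y_1=1$, all $|y_\mu|\le1$, and all $\hat h(y)\ge0$.

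Trajectories from $P$ stay in $C$. The two subvectors agree at time $\tau$ exactly when $y=V(\tau)$. For this $y$, the constraints in $P$ and $G$ are the displayed conditions.
\end{proof}

\begin{example}
Let $z(k)=(1,\cos k\theta,\sin k\theta)$, where $e^{\ii\theta}=(3+4\ii)/5$. Consider the condition that $\cos((n+1)\theta)\ge\cos((k+1)\theta)$ for all $0\le k\le n$. It says that the rotation is closer to its starting point at time $n+1$ than at any earlier positive time. The horizons that satisfy it form an infinite set with unbounded gaps, although each individual orbit returns near its starting point with bounded gaps.
\end{example}

\subsection{Proof Sketch}

We need a test that a real number is close to an integer, in a system where no variable counts time. We look for arithmetic progressions in a small neighbourhood of the starting point of a torus orbit.

(\textbf{a}) In continuous time the frequencies can be chosen to span a number field. Its units then provide special scales at which all returns to the neighbourhood, up to some time, lie near equally spaced parallel hyperplanes of a fixed direction. The position at the horizon encodes the spacing and candidate values $\alpha_1,\ldots,\alpha_r$. The constraint says that no return falls in the slab between heights $\alpha_i$ and $\alpha_i+1$, apart from a small margin.

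The difficulty is that a constraint can only assert that a region is \emph{not} visited, while we need to know that the integer heights \emph{are} visited. We know this for height $1$, by normalising so that the position at the horizon lies there. A pumping argument, based on the bounded gaps between returns, gives a much earlier return of nearly the same height. Its multiples supply the other heights.

(\textbf{b}) In discrete time the angles are logarithms of algebraic numbers, and no units are available. We use instead pairs of returns that are nearly collinear with the starting point. By Baker's theorem they are exactly collinear. If one of them is a closest return so far, then the other is an integer multiple of it. Theorems~\ref{th:loop} and~\ref{th:prefix} come from two ways of letting a loop select such returns.

\section{Constrained reachability is undecidable for harmonic oscillators}\label{sec:ode}

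In this section we prove Theorem~\ref{th:ode}. Choose distinct primes $p_1,\ldots,p_g$ such that $D=2^g-1$ is at least $r+4$. In particular $D\ge5$. Let $\omega_0=1,\omega_1,\ldots,\omega_D$ be the positive square roots of the divisors of $p_1\cdots p_g$. They form a basis of the totally real field $K=\rat(\sqrt{p_1},\ldots,\sqrt{p_g})$. Until Section~\ref{subsec:complete}, the constants implied by $O(\cdot)$ and $\ll$ depend only on $K$ and $F$.

\subsection{Returns to the starting point}

The automorphisms $\sigma$ of $K$ act by $\sigma\omega_j=\chi_j(\sigma)\omega_j$, where $\chi_0=1,\chi_1,\ldots,\chi_D$ are the characters of the Galois group. Put
\[
\cO=\bigoplus_{j=0}^D\intg\,\omega_j,\qquad
\cM=\bigoplus_{j=0}^D\intg\,\omega_j^{-1}=(p_1\cdots p_g)^{-1/2}\,\cO .
\]
Then $\cO$ is an order of $K$, and $\cM$ is an $\cO$-module. For $\xi=\sum_j m_j/\omega_j\in\cM$, define its \emph{time} $t(\xi)\in\rel$ and its \emph{displacement} $x(\xi)\in\rel^D$ by
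\[
t(\xi)=2\pi m_0,\qquad x_j(\xi)=2\pi\,(m_0-m_j/\omega_j)\quad(1\le j\le D).
\]
Both maps are additive. The number $x_j(\xi)$ is congruent to $t(\xi)$ modulo the period $2\pi/\omega_j$ of the $j$-th oscillator. Write $\ell(x)=x_1+\cdots+x_D$. Then
\begin{equation}\label{eq:main}
2\pi\xi=(D+1)\,t(\xi)-\ell(x(\xi)).
\end{equation}
Orthogonality of characters gives
\begin{equation}\label{eq:conj}
\begin{aligned}
2\pi\,\sigma\xi&=-\sum_{j=1}^D\chi_j(\sigma)\,x_j(\xi)\qquad(\sigma\ne\id),\\
x_j(\xi)&=\frac{2\pi}{D+1}\sum_{\sigma\ne\id}(1-\chi_j(\sigma))\,\sigma\xi .
\end{aligned}
\end{equation}

The following two lemmas are classical in substance. The first says that close returns take long to occur, and that they recur with gaps of the same order.

\begin{lemma}\label{lem:gaps}
\begin{enumerate}
\item If $t(\xi)\ne0$ and $|x(\xi)|\le1$, then $|t(\xi)|\gg|x(\xi)|^{-D}$.
\item For $0<\rho\le1$, the set $\{t(\xi):|x(\xi)|\le\rho\}$ has gaps $O(\rho^{-D})$ in $\rel$.
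\end{enumerate}
\end{lemma}

\begin{proof}
The norms of non-zero elements of $\cM$ are bounded away from zero. Under the hypotheses of the first item, \eqref{eq:main} and~\eqref{eq:conj} show that the norm of $\xi$ is $O(|t(\xi)|\,|x(\xi)|^D)$. This proves the first item.

The points $(\rho^Dt(\xi),\,x(\xi)/\rho)$ form a lattice in $\rel^{1+D}$ whose covolume does not depend on $\rho$. Its non-zero vectors have length $\gg1$. Indeed, this follows from the first item when that applies, and otherwise $|x(\xi)|\gg1$. By Minkowski's theorem on successive minima~\cite{Cas}, every point of $\rel^{1+D}$ lies within distance $C$ of the lattice, where $C\ge1$ does not depend on $\rho$. Apply this to the points of $\rel\times\{0\}$, with $\rho/C$ in place of $\rho$.
\end{proof}

\begin{lemma}\label{lem:units}
There are units $u_\nu\in1+2\cO$ of $\cO$ and reals $H_\nu\to\infty$ such that $u_\nu>0$, $u_\nu\to0$, and $\sigma u_\nu/H_\nu\to1$ for every $\sigma\ne\id$.
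\end{lemma}

\begin{proof}
The totally positive units in $1+2\cO$ have finite index in $\cO^\times$. By Dirichlet's unit theorem, the vectors $(\log\sigma u)_{\sigma\ne\id}$ of these units form a lattice of full rank in $\rel^D$. The quotient is a compact group, so the ray spanned by $(1,\ldots,1)$ comes arbitrarily close to the lattice arbitrarily far from the origin. This gives $u_\nu$ and $H_\nu$. Since $u_\nu$ has norm $1$, it tends to $0$.
\end{proof}

\subsection{The horizon condition}

Let $z(t)$ consist of the constant $1$, the functions $\cos(t/2)$ and $\sin(t/2)$, and the functions $\cos\omega_jt$ and $(\sin\omega_jt)/\omega_j$ for $0\le j\le D$. Since each $\omega_j^2$ is an integer, $z$ is a trajectory of a rational system that is diagonalisable with purely imaginary eigenvalues. The following are rational linear forms in $z(t)$:
\[
Y_j(t)=\frac{\sin\omega_jt}{\omega_j}-\sin t,\qquad
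\lambda(t)=\sum_{j=1}^DY_j(t),\qquad
e(t)=\sum_{j=0}^D(1-\cos\omega_jt).
\]
For $\xi\in\cM$ and $h\in\rel$ we have $\sin\omega_j(t(\xi)+h)=\sin\omega_j(x_j(\xi)+h)$ for $j\ge1$. Hence
\begin{equation}\label{eq:local}
Y_j(t(\xi)+h)=x_j(\xi)+O(|x(\xi)|^3+|h|^3),\qquad e(t(\xi))\ll|x(\xi)|^2 .
\end{equation}

From a horizon $\tau$ we read off the parameters
\[
s=\lambda(\tau),\qquad B=\frac{e(\tau)}{s^2},\qquad
\alpha_i=\frac{Y_i(\tau)}{Y_{r+1}(\tau)}\ \ (1\le i\le r),\qquad
\eta=\frac{Y_{r+2}(\tau)}{Y_{r+1}(\tau)},
\]
and we put $R=1+\alpha_1+\cdots+\alpha_r$. Here $s$ is the intended spacing of the hyperplanes and $\eta$ is a tolerance. Let $\eta_0<1/12$ be a positive rational constant, small enough for the estimates in Section~\ref{subsec:sound}. Call $\tau\ge0$ an \emph{$m$-horizon} if the following hold.
\begin{enumerate}
\item[(H1)] $\cos(\tau/2)=-1$ and $e(\tau)^7\le s^{13}$.
\item[(H2)] $\eta B\ge1$, $\ \eta R^{\deg F}\le\eta_0$, and $\alpha_i\ge1/2$ for all $i$.
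\item[(H3)] $|\alpha_1-m|\le1/2$ and $|F(\alpha_1,\ldots,\alpha_r)|\le1/2$.
\item[(H4)] For all $t\in[0,\tau]$ and all $\alpha\in\{-1,0,\alpha_1,\ldots,\alpha_r\}$,
\[
\Big(\frac{\lambda(t)}{s}-\alpha-\eta\Big)\Big(\frac{\lambda(t)}{s}-\alpha-1+\eta\Big)+\frac{e(t)}{B^{11}s^2}\ \ge\ 0 .
\]
\end{enumerate}

By (H1), $\tau$ is an odd multiple of $2\pi$. As $\omega_1,\ldots,\omega_D$ are irrational, it follows that $e(\tau)>0$ and $Y_{r+1}(\tau)\ne0$. The second part of (H1) then says that $0<s\le B^{-7}$. So we may clear denominators in (H2)--(H4) by multiplying with even powers of $s$, $e(\tau)$, and $Y_{r+1}(\tau)$. The resulting conditions have the form required by Lemma~\ref{lem:horizon}. Their degrees do not depend on $m$, and neither does (H4). Theorem~\ref{th:ode} therefore follows from the next proposition.

\begin{proposition}\label{prop:ode}
An $m$-horizon exists if and only if $m\in W$.
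\end{proposition}

\subsection{From a horizon to a solution}\label{subsec:sound}

Let $\tau$ be an $m$-horizon. By (H2),
\[
B\ge1/\eta\ge R/\eta_0\ge R\ge1 .
\]
Thus a small choice of $\eta_0$ makes $B$ larger than any prescribed constant, and we use this freely.

Define the \emph{height} of $\xi\in\cM$ as $\varphi(\xi)=\ell(x(\xi))/s$. This is an additive function. Call $\xi$ \emph{visible} if $0\le t(\xi)\le\tau$ and $|x(\xi)|\le B^4s$.

\begin{lemma}\label{lem:slabs}
If $\xi$ is visible, then $|\varphi(\xi)-\lambda(t(\xi))/s|\le\eta$. Moreover, for every $\alpha\in\{-1,0,\alpha_1,\ldots,\alpha_r\}$,
\[
\varphi(\xi)\notin(\alpha+3\eta,\ \alpha+1-3\eta).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:local} and $s\le B^{-7}$, the difference in the first claim is $O(B^{12}s^2)=O(B^{-2})$. So it is at most $1/B\le\eta$. Again by~\eqref{eq:local}, the last term of (H4) at $t=t(\xi)$ is $O(B^{-3})$, so it is at most $\eta^2$. If $\lambda(t(\xi))/s$ lay in $(\alpha+2\eta,\alpha+1-2\eta)$, the product in (H4) would be smaller than $-\eta^2$, which is impossible. The second claim now follows from the first.
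\end{proof}

The next lemma is the pumping argument.

\begin{lemma}\label{lem:pump}
There is $v\in\cM$ such that $|\varphi(v)-1|\le4\eta$ and $jv$ is visible for all integers $0\le j\le B$.
\end{lemma}

\begin{proof}
Choose $w\in\cM$ with $t(w)=\tau$ and $|x_j(w)|\le\pi/\omega_j$ for all $j$. Then $|x(w)|^2\ll e(\tau)=Bs^2$. Put $\rho=Bs$, so that $|x(w)|\le\rho\le1$. In particular $w$ is visible, and Lemma~\ref{lem:slabs} gives $|\varphi(w)-1|\le\eta$.

The first item of Lemma~\ref{lem:gaps} gives $\tau\gg(B^{1/2}s)^{-D}$, that is, $\rho^{-D}\ll B^{-D/2}\tau$. By the second item, there is a sequence $0=w_0,w_1,\ldots,w_n=w$ in $\cM$ such that
\[
|x(w_i)|\le\rho,\qquad 0\le t(w_{i+1})-t(w_i)\ll B^{-D/2}\tau .
\]

Give the index $i$ the colour $\lfloor2\varphi(w_i)\rfloor$. Since $|\varphi(w_i)|\ll B$, there are $O(B)$ colours. We traverse the sequence from index $0$ as follows. From the current index, \emph{jump} to the last index of the same colour. If that index is not $n$, take one \emph{step} to the next index and repeat. No colour is used in two rounds, so there are $O(B)$ moves.

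Identify a move from $i$ to $i'$ with the element $w_{i'}-w_i$. The moves sum to $w$. Each has non-negative time and displacement of length at most $2\rho$. Hence the sum of any subset of the moves has time in $[0,\tau]$ and displacement $O(B^2s)$, and is visible.

We claim that every partial sum of the jumps has height in $[-3\eta,3\eta]$. This holds for the empty sum. Each jump has height of absolute value less than $1/2$. So if the claim holds for one partial sum, the height of the next has absolute value less than $3\eta+1/2<1-3\eta$. Lemma~\ref{lem:slabs}, with $\alpha=-1$ and $\alpha=0$, then places that height in $[-3\eta,3\eta]$.

Let $v$ be the sum of the steps, that is, $w$ minus the sum of the jumps. By the claim, $|\varphi(v)-1|\le4\eta$. For $0\le j\le B$ we have
\[
0\le t(jv)\ll B^{2-D/2}\tau,\qquad |x(jv)|\ll B^3s .
\]
As $D\ge5$ and $B$ is large, $jv$ is visible.
\end{proof}

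Fix $i$ and let $j=\lceil\alpha_i\rceil$, so that $1\le j\le R\le B$. The height of $jv$ is within $4j\eta$ of $j$. By Lemma~\ref{lem:slabs}, it is at most $\alpha_i+3\eta$ or at least $\alpha_i+1-3\eta$. In the first case $\alpha_i$ is within $(4j+3)\eta$ of $j$, and in the second it is within $(4j+3)\eta$ of $j-1$. So there is an integer $a_i$ with
\[
|\alpha_i-a_i|\le7R\eta\le7\eta_0<1/2 .
\]
By (H2) each $a_i$ is positive, and by (H3) $a_1=m$. The mean value theorem gives
\[
|F(a_1,\ldots,a_r)-F(\alpha_1,\ldots,\alpha_r)|\ll R^{\deg F}\eta\le\eta_0 .
\]
For small $\eta_0$ the left-hand side is less than $1/2$. By (H3), the integer $F(a_1,\ldots,a_r)$ is zero. Hence $m\in W$.

\subsection{From a solution to a horizon}\label{subsec:complete}

Let $(a_1,\ldots,a_r)$ be a zero of $F$ in positive integers with $a_1=m$. Put $R_*=1+\sum_ia_i$, and choose $\eta_*>0$ with $\eta_*R_*^{\deg F}<\eta_0$. We first write the solution into an element of $\cM$, and then rescale that element by units.

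Consider $\xi_*=1+\sum_{j\ge1}m_j/\omega_j$ and its displacement $x^*$. As $m_j$ ranges over $\intg$, the coordinate $x^*_j$ ranges over an arithmetic progression of difference at most $2\pi$. We first choose $m_{r+1}$ so that $x^*_{r+1}$ is large. We then choose $m_1,\ldots,m_r$ and $m_{r+2}$ so that
\[
|x^*_i-a_ix^*_{r+1}|\le\pi,\qquad |x^*_{r+2}-\eta_*x^*_{r+1}|\le\pi .
\]
Since $\intg/\omega_{r+3}+\intg/\omega_{r+4}$ is dense in $\rel$, we can choose the remaining $m_j$ so that
\begin{equation}\label{eq:xistar}
0<\xi_*<\frac{\eta_*}{4(R_*+1)} .
\end{equation}

Let $u=u_\nu$ and $H=H_\nu$ be as in Lemma~\ref{lem:units}. Put $w=\xi_*/u\in\cM$ and $\tau=t(w)$. We show that $\tau$ is an $m$-horizon for large $\nu$. From now on limits are taken as $\nu\to\infty$, and implied constants may depend on $\xi_*$.

By~\eqref{eq:conj} we have $Hx(w)\to x^*$. By~\eqref{eq:main} it follows that
\begin{equation}\label{eq:utau}
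(D+1)\,u\tau\to2\pi\xi_* ,
\end{equation}
so $\tau>0$ eventually. As $w-\xi_*=(1-u)w\in2\cM$, the time $\tau$ is an odd multiple of $2\pi$. From~\eqref{eq:local} and~\eqref{eq:main} we obtain
\begin{equation}\label{eq:Hs}
Hs\to\ell(x^*)=2\pi(D+1-\xi_*),\qquad
\alpha_i\to\frac{x^*_i}{x^*_{r+1}},\qquad
\eta\to\frac{x^*_{r+2}}{x^*_{r+1}} .
\end{equation}
Also $H^2e(\tau)\to\frac12\sum_{j\ge1}(\omega_jx^*_j)^2$. Hence $B$ converges to a finite limit, which is at least $(x^*_{r+1})^2/(8\pi^2(D+1)^2)$.

Since $s$ is eventually positive and tends to $0$, condition (H1) holds for large $\nu$. Provided $x^*_{r+1}$ was chosen large enough, (H2) and (H3) hold for large $\nu$ as well, and moreover
\begin{equation}\label{eq:close}
|\alpha_i-a_i|<\eta_*/4,\qquad \eta>3\eta_*/4 .
\end{equation}

Suppose that for infinitely many $\nu$, condition (H4) fails for some $\alpha$ and some $t\in[0,\tau]$. We restrict attention to these $\nu$ and put $y=\lambda(t)/s$. The product in (H4) is negative, so $y\in(\alpha+\eta,\alpha+1-\eta)$. By~\eqref{eq:close},
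\begin{equation}\label{eq:far}
|y|\le R_*\quad\text{and}\quad\operatorname{dist}(y,\intg)>\eta_*/2 .
\end{equation}
The product is also at least $-1/4$, so $e(t)<B^{11}s^2/4=O(H^{-2})$. Thus each $\omega_jt$ is within $O(1/H)$ of $2\pi\intg$. In other words, $t=t(\xi)+h$ for some $\xi\in\cM$ such that $|h|$ and $|x(\xi)|$ are $O(1/H)$.

Now consider $u\xi\in\cM$, and let $I$ be the integer $t(u\xi)/2\pi$. By~\eqref{eq:conj} and Lemma~\ref{lem:units}, we have $x(u\xi)=Hx(\xi)+o(1)$. Using~\eqref{eq:local}, and then~\eqref{eq:main} for $u\xi$, we get
\[
H\lambda(t)=\ell(x(u\xi))+o(1)=2\pi\big((D+1)I-u\xi\big)+o(1).
\]
On the other hand, \eqref{eq:Hs} gives $H\lambda(t)=yHs=2\pi y\,(D+1-\xi_*)+o(1)$. Therefore
\[
(D+1)(y-I)=y\,\xi_*-u\xi+o(1).
\]
Finally, \eqref{eq:main} gives $2\pi u\xi=(D+1)ut+o(1)$. As $0\le t\le\tau$, it follows from~\eqref{eq:utau} that $|u\xi|\le\xi_*+o(1)$. Hence, by~\eqref{eq:xistar},
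\[
|y-I|\le(R_*+1)\,\xi_*+o(1)\le\eta_*/4+o(1).
\]
This contradicts~\eqref{eq:far}. So (H4) holds for all large $\nu$, which completes the proofs of Proposition~\ref{prop:ode} and Theorem~\ref{th:ode}.

\section{Arithmetic in the orbit of a rational rotation}\label{sec:rot}

We turn to discrete time. Let $\varpi_1,\varpi_2,\ldots$ be Gaussian primes lying above distinct rational primes congruent to $1$ modulo $4$, and write $\varpi_j/\overline{\varpi_j}=e^{\ii\theta_j}$. Rotation by $\theta_j$ has a rational matrix. By unique factorisation in $\intg[\ii]$, the numbers $2\pi,\theta_1,\theta_2,\ldots$ are linearly independent over $\rat$.

In this section we use only $\theta=(\theta_1,\theta_2)$. For $k\in\nat$, let $x_k\in(-\pi,\pi]^2$ be the reduction of $k\theta$ modulo $2\pi$, and put
\[
\zeta_k=(\cos k\theta_1,\sin k\theta_1,\cos k\theta_2,\sin k\theta_2),\qquad e_k=|\zeta_k-\zeta_0|^2 .
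\]
Then $e_k=4-2\cos k\theta_1-2\cos k\theta_2$, which is positive for $k\ge1$, and
\begin{equation}\label{eq:chord}
(4/\pi^2)\,|x_k|^2\le e_k\le|x_k|^2 .
\end{equation}
For every integer $b\ge2$ we have
\begin{equation}\label{eq:dirichlet}
\min_{0<k<b}e_k\le320/b .
\end{equation}
To see this, cut the torus into $n^2<b$ equal squares, where $n=\lceil\sqrt b\,\rceil-1\ge\sqrt b/2$. Two of the points $x_0,\ldots,x_{b-1}$ lie in the same square.

\subsection{Nearly collinear returns are collinear}

We need the following instance of Baker's theorem, for the logarithms of the algebraic numbers $e^{\ii\theta_1}$, $e^{\ii\theta_2}$, and $-1$.

\begin{theorem}[Baker, see {\cite[Theorem 3.1]{Bak}}]\label{th:baker}
There is an integer $\kappa\ge1$ such that
\[
|l_1\theta_1+l_2\theta_2+2\pi l_0|\ge H^{-\kappa}
\]
for all integers $l_0,l_1,l_2$ with $(l_1,l_2)\ne(0,0)$ and all $H\ge\max\{2,|l_1|,|l_2|\}$.
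\end{theorem}

Together with~\eqref{eq:chord}, this gives
\begin{equation}\label{eq:lower}
e_k\ge(k+1)^{-2\kappa-2}\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:collinear}
Let $H\ge2$ and $1\le q,b\le H$. Suppose that $|\det(x_q,x_b)|<2\pi H^{-\kappa}$, and that $e_k\ge\frac23e_q$ for all $0<k<q$. Then $a=b/q$ is an integer and $x_b=a\,x_q$.
\end{lemma}

\begin{proof}
Write $x_q=q\theta-2\pi p$ and $x_b=b\theta-2\pi p'$ with $p,p'\in\intg^2$, and let $l=qp'-bp$. Then $2\pi l=bx_q-qx_b$, so the entries of $l$ have absolute value at most $H$. Moreover,
\[
\det(x_q,x_b)=-2\pi\big(l_2\theta_1-l_1\theta_2-2\pi\det(p,p')\big).
\]
Theorem~\ref{th:baker} forces $l=0$. Hence $x_b=(b/q)\,x_q$ and $qp'=bp$.

Let $d$ be the denominator of $b/q$ in lowest terms. It divides $q$ and both entries of $p$, so $x_{q/d}=x_q/d$. If $d\ge2$, then~\eqref{eq:chord} gives $e_{q/d}\le(\pi^2/16)\,e_q<\frac23e_q$, contrary to the hypothesis.
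\end{proof}

\subsection{Encoding the equation}

Let $Z=(Z_0,\ldots,Z_r)$ consist of $r+1$ blocks of four variables. For a tuple $\bb=(b_0,\ldots,b_r)$ of positive integers, write $\zeta_\bb=(\zeta_{b_0},\ldots,\zeta_{b_r})$. Put $L=2\kappa+3$, and define the polynomials
\[
\delta_0(Z)=|Z_0-\zeta_0|^2,\qquad \delta_i(Z)=\delta_0(Z)^L\quad(1\le i\le r).
\]
The slack between the two items below will absorb approximation errors in Section~\ref{sec:loops}.

\begin{proposition}\label{prop:rot}
From $m$ one can compute a finite set $\cP_m$ of rational polynomials in $Z$, of degree bounded independently of $m$, with the following properties.
\begin{enumerate}
\item Suppose that some $\bb$ satisfies $p(\zeta_\bb)\ge0$ for all $p\in\cP_m$, and $e_k\ge\frac23\delta_i(\zeta_\bb)$ for all $0\le i\le r$ and $0<k<b_i$. Then $m\in W$.
\item If $m\in W$, then some $\bb$ satisfies $p(\zeta_\bb)>0$ for all $p\in\cP_m$, and $e_k\ge\delta_i(\zeta_\bb)$ for all $0\le i\le r$ and $0<k<b_i$.
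\end{enumerate}
\end{proposition}

\begin{proof}
Write $q=b_0$ and $\varepsilon=e_q=\delta_0(\zeta_\bb)>0$. Let $N=\kappa(L+1)+\deg F$. Let $Q$ be the Taylor polynomial of $\arcsin$ of degree $4N+7$, and put
\[
\tilde x_k=\big(Q(\sin k\theta_1),\,Q(\sin k\theta_2)\big).
\]
The entries of $\tilde x_k$ are rational polynomials in $\zeta_k$. Let $\varepsilon_0\le1/480$ be a sufficiently small positive rational constant. If $e_k^2\le\varepsilon\le\varepsilon_0$, then by~\eqref{eq:chord} and Taylor's theorem,
\begin{equation}\label{eq:taylor}
|x_k|\le2\varepsilon^{1/4}\le1,\qquad |\tilde x_k-x_k|\le\varepsilon^{N+1}.
\end{equation}
Put $\alpha_i=\langle\tilde x_{b_i},\tilde x_q\rangle/|\tilde x_q|^2$, and consider the following conditions, where $1\le i\le r$.
\begin{enumerate}
\item[(C1)] $\varepsilon\le\varepsilon_0$ and $e_{b_i}^2\le\varepsilon$.
\item[(C2)] $|\det(\tilde x_q,\tilde x_{b_i})|\le\varepsilon^N$.
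\item[(C3)] $|\alpha_1-m|\le1/2$ and $|F(\alpha_1,\ldots,\alpha_r)|\le1/2$.
\end{enumerate}
Under (C1), the estimate~\eqref{eq:taylor} applies to $q$ and to all $b_i$. It gives $|\tilde x_q|\ge\sqrt\varepsilon/2>0$ and
\begin{equation}\label{eq:det}
|\det(\tilde x_q,\tilde x_{b_i})-\det(x_q,x_{b_i})|\le3\varepsilon^{N+1}<\varepsilon^N .
\end{equation}
We obtain $\cP_m$ by clearing denominators in (C1)--(C3) and writing each bound on an absolute value as two inequalities.

We prove the first item. If $b_i\ge2$, then~\eqref{eq:dirichlet} gives $\frac23\varepsilon^L\le320/b_i$. So $b_0,\ldots,b_r$ are all at most $H=\varepsilon^{-L-1}$. By (C2) and~\eqref{eq:det},
\[
|\det(x_q,x_{b_i})|<2\varepsilon^N<2\pi H^{-\kappa}.
\]
Lemma~\ref{lem:collinear} now yields positive integers $a_i$ with $x_{b_i}=a_ix_q$. Since $|x_q|\ge\sqrt\varepsilon$, we have $a_i\le2\varepsilon^{-1/4}$. Therefore
\[
|\alpha_i-a_i|\le\frac{|\tilde x_{b_i}-a_i\tilde x_q|}{|\tilde x_q|}\le\frac{(1+a_i)\,\varepsilon^{N+1}}{\sqrt\varepsilon/2}\le6\varepsilon^N .
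\]
The values of $F$ at $(a_i)$ and at $(\alpha_i)$ thus differ by $O(\varepsilon^{N-(\deg F)/4})$. For small $\varepsilon_0$ both errors are less than $1/2$. By (C3), $a_1=m$ and $F(a_1,\ldots,a_r)=0$.

We prove the second item. Let $(a_1,\ldots,a_r)$ be a zero of $F$ in positive integers with $a_1=m$. The numbers $e_k$ with $k\ge1$ are positive and have infimum $0$. So there are infinitely many $q\ge2$ such that $e_q\le e_k$ for all $0<k<q$. For these $q$ we have $\varepsilon\le320/q$, by~\eqref{eq:dirichlet}.

Take such a $q$ large, and put $b_i=a_iq$. Then $x_{b_i}=a_ix_q$ and $e_{b_i}\le(\pi a_i/2)^2\varepsilon$, so (C1) holds strictly. Condition (C2) holds strictly by~\eqref{eq:det}, and (C3) holds strictly by the estimates of the previous paragraph. Finally, for $i\ge1$ and $0<k<b_i$, the bound~\eqref{eq:lower} gives
\[
e_k\ge(a_iq)^{-2\kappa-2}\ge(320/q)^L\ge\varepsilon^L
\]
once $q$ is large.
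\end{proof}

\section{Undecidability for linear loops}\label{sec:loops}

Let $N_0$ bound the degrees of the $\delta_i$ and of the polynomials in all the sets $\cP_m$. For a polynomial $p$ of degree at most $N_0$, let $c(p)$ be $10N_0$ times the sum of the absolute values of its coefficients. If $Z$ and $Z'$ have all coordinates in $[-1,1]$ and differ by at most $10\eta$ in each coordinate, then
\begin{equation}\label{eq:lip}
|p(Z)-p(Z')|\le c(p)\,\eta .
\end{equation}

\subsection{The proof of Theorem~\ref{th:loop}}

Let $z(k)$ consist of $1$, $2^{-k}$, and the pairs $\cos k\theta_j,\sin k\theta_j$ for $1\le j\le5r+6$. This is a trajectory of a rational diagonalisable matrix with eigenvalues in the closed unit disc.

At a horizon $n$, we regard the $5r+6$ numbers $\cos n\theta_j$ as parameters: a tolerance $\eta$, numbers $\beta_0,\ldots,\beta_r$, and blocks $Z_0,\ldots,Z_r$. By Kronecker's theorem~\cite{Cas}, every non-empty open subset of $[-1,1]^{5r+6}$ contains the parameters of infinitely many $n$. The intention is that $\beta_i$ is close to $2^{-b_i}$ and $Z_i$ is close to $\zeta_{b_i}$.

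On the horizon we impose the conditions
\begin{equation}\label{eq:static}
0\le\eta\le\tfrac1{100},\qquad 2^{-n}\le\beta_i\le\tfrac23,\qquad p(Z)\ge c(p)\eta\quad(p\in\cP_m).
\end{equation}
For all $0\le i\le r$ and $0\le k\le n$, writing $\rho=2^k\beta_i$, we require
\begin{align}
(\rho-1-\eta)(\rho-2+2\eta)&\ge0,\label{eq:g1}\\
|\zeta_k-Z_i|^2&\le\eta^2+99(\rho-1)^2,\label{eq:g2}\\
e_{k+1}&\ge\big(\delta_i(Z)+c(\delta_i)\eta\big)(1-4\rho^2).\label{eq:g3}
\end{align}
After multiplication by $4^{-k}$, the last three are polynomial inequalities in $z(k)$ and $z(n)$ that do not depend on $m$. By Lemma~\ref{lem:horizon}, it suffices to show that some $n$ satisfies \eqref{eq:static}--\eqref{eq:g3} if and only if $m\in W$.

Suppose that $n$ satisfies them. Let $b_i$ be the least $k$ with $2^k\beta_i\ge1-\eta$. By~\eqref{eq:static} we have $1\le b_i\le n$, and by minimality $2^{b_i}\beta_i<2-2\eta$. Now~\eqref{eq:g1} gives $|2^{b_i}\beta_i-1|\le\eta$, and then~\eqref{eq:g2} gives $|\zeta_{b_i}-Z_i|\le10\eta$. By~\eqref{eq:lip}, $p(\zeta_\bb)\ge0$ for all $p\in\cP_m$, and $\delta_i(Z)+c(\delta_i)\eta\ge\delta_i(\zeta_\bb)$. If $k+1<b_i$, then $2\rho\le(1+\eta)/2$, so $1-4\rho^2\ge2/3$. Thus~\eqref{eq:g3} gives $e_{k+1}\ge\frac23\delta_i(\zeta_\bb)$. By Proposition~\ref{prop:rot}, $m\in W$.

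Conversely, let $m\in W$, and take $\bb$ from the second item of Proposition~\ref{prop:rot}. Consider the parameter values $\beta_i=2^{-b_i}$ and $Z_i=\zeta_{b_i}$, with a small $\eta>0$. We check that \eqref{eq:g1}--\eqref{eq:g3} hold strictly for the finitely many $k\le b_i+1$.
\begin{itemize}
\item In~\eqref{eq:g1}, either $\rho\le1$ and both factors are negative, or $\rho=2$ and both are positive.
\item In~\eqref{eq:g2}, the left-hand side is $0$ when $k=b_i$. Otherwise it is at most $16$, while the right-hand side exceeds $24$.
\item In~\eqref{eq:g3}, if $k+1<b_i$, then $e_{k+1}\ge\delta_i(Z)>\delta_i(Z)(1-4\rho^2)$, which suffices for small $\eta$. Otherwise the right-hand side is at most $0$.
\end{itemize}
These inequalities therefore persist in a neighbourhood of the chosen parameter values. In a small enough neighbourhood we also have $\rho\ge3$ for all $k\ge b_i+2$, and for such $k$ all three inequalities are immediate. The conditions in~\eqref{eq:static} hold in a small neighbourhood too, once $n$ is large. Kronecker's theorem now provides a suitable $n$.

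The initial point that witnesses reachability in Lemma~\ref{lem:horizon} is $V(0)\otimes V(n)$, which is rational. This proves Theorem~\ref{th:loop}, for both real and rational initial values.

\subsection{The proof of Theorem~\ref{th:prefix}}

An orthogonal matrix has no coordinate $2^{-k}$ with which to select the indices $b_i$. We let the formula select them instead.

The initial point is determined by a tolerance $\eta$ and by numbers $y_\mu$, one for each monomial $\mu$ in $Z$ of degree at most $N_0$. For a polynomial $p$, let $p[y]$ be the linear form obtained by replacing each monomial $\mu$ with $y_\mu$. The state at time $k$ is
\[
\big(\eta,\ (y_\mu,\ y_\mu\zeta_k)_\mu\big).
\]
It evolves under a direct sum $M$ of an identity matrix and copies of the rotations by $\theta_1$ and $\theta_2$. This matrix is rational and orthogonal. Let $P$ be the polytope of initial states with
\[
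0\le\eta\le1,\qquad y_1=1,\qquad|y_\mu|\le1,\qquad p[y]\ge c(p)\eta\quad(p\in\cP_m).
\]
Since $y_1=1$, the vector $\zeta_k$ is part of the state. So each of the following predicates is a conjunction of linear inequalities in the state at time $k$. None of them depends on $m$.
\begin{itemize}
\item $\mathit{Start}$: every coordinate of $\zeta_k-\zeta_0$ has absolute value at most $\eta$.
\item $\mathit{Match}_i$: $|y_{\mu X}-y_\mu X(\zeta_k)|\le\eta$ for each monomial $\mu$ of degree less than $N_0$ and each variable $X$ of the block $Z_i$. Here $X(\zeta_k)$ is the corresponding coordinate of $\zeta_k$.
\item $\mathit{Far}_i$: $e_k\ge\frac23\delta_i[y]+(c(\delta_i)+8)\,\eta$.
\end{itemize}
Define
\[
\Phi=\mathbf{G}\,\mathbf{F}\,\Big(\mathit{Start}\wedge\bigwedge_{i=0}^r\mathbf{X}\,(\mathit{Far}_i\ \mathbf{U}\ \mathit{Match}_i)\Big).
\]
This says that infinitely many suffixes have a certain property, so it is prefix-independent.

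Suppose that an orbit from $P$ satisfies $\Phi$. Then there are $k_0$ and positive integers $b_i$ such that $\mathit{Start}$ holds at $k_0$, $\mathit{Match}_i$ holds at $k_0+b_i$, and $\mathit{Far}_i$ holds strictly between these two times. Rotations are isometries, so for all $k$,
\begin{equation}\label{eq:shift}
|\zeta_{k_0+k}-\zeta_k|=|\zeta_{k_0}-\zeta_0|\le2\eta,\qquad|e_{k_0+k}-e_k|\le8\eta .
\end{equation}
Hence $|y_{\mu X}-y_\mu X(\zeta_{b_i})|\le3\eta$ for each variable $X$ of the block $Z_i$. Induction on the degree gives $|y_\mu-\mu(\zeta_\bb)|\le3\eta\deg\mu$. Consequently $|p[y]-p(\zeta_\bb)|\le c(p)\eta$ for every $p$ of degree at most $N_0$. The definition of $P$ now gives $p(\zeta_\bb)\ge0$ for all $p\in\cP_m$. From $\mathit{Far}_i$ and~\eqref{eq:shift} we get $e_k\ge\frac23\delta_i(\zeta_\bb)$ for $0<k<b_i$. By Proposition~\ref{prop:rot}, $m\in W$.

Conversely, let $m\in W$, and take $\bb$ from the second item of Proposition~\ref{prop:rot}. Put $y_\mu=\mu(\zeta_\bb)$, and choose a rational $\eta\in(0,1]$ such that
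\[
p(\zeta_\bb)\ge c(p)\eta\quad(p\in\cP_m),\qquad
\tfrac13\delta_i(\zeta_\bb)\ge(c(\delta_i)+16)\eta\quad(0\le i\le r).
\]
This defines a rational point of $P$. There are infinitely many $k_0$ with $|\zeta_{k_0}-\zeta_0|\le\eta$. For each of them, $\mathit{Start}$ holds at $k_0$, and $\mathit{Match}_i$ holds at $k_0+b_i$ because $|\zeta_{k_0+b_i}-\zeta_{b_i}|\le\eta$. For $0<k<b_i$ we have $e_{k_0+k}\ge\delta_i(\zeta_\bb)-8\eta$, so $\mathit{Far}_i$ holds at $k_0+k$. The orbit therefore satisfies $\Phi$. This proves Theorem~\ref{th:prefix}.

\section{Extensions}\label{sec:ext}

\subsection{A single linear assertion}

The target in Lemma~\ref{lem:horizon} is given by many equations. These can be moved into the constraint $G$. It is then undecidable whether one fixed strict linear inequality holds along all trajectories from $P$ for as long as they remain in $G$.

\begin{theorem}
Theorems~\ref{th:ode} and~\ref{th:loop} remain true with a closed half-space in place of the polytope $T$.
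\end{theorem}

\begin{proof}
We modify the proof of Lemma~\ref{lem:horizon}. Enlarge the state to $z(t)^{\otimes2N}\otimes(1,y,y')$, where $y'$ is a second constant vector. All entries of $y$ and $y'$ range over $[-1,1]$. We keep the constraints $\hat h(y)\ge0$ in $P$ and $\hat g(V(t)\otimes y)\ge0$ in $G$. All expressions below are linear in the enlarged state.

In continuous time, keep $y_1=1$ and put $q_\mu(t)=y'_\mu-2y_\mu V_\mu(t)+V_\mu(t)^2$. Add to $G$ the inequalities
\[
q_\mu(t)\ge0,\qquad y'_\mu-2y_\mu\cos t+\cos^2t\ge0 .
\]
Let the target be $1+\cos(t/2)+\sum_\mu q_\mu(t)\le0$. If it is reached within $G$ at time $\tau$, then $\tau\ge2\pi$ and all $q_\mu(\tau)$ vanish. At some time $t\le\tau$ we have $\cos t=y_\mu$, whence $y'_\mu\ge y_\mu^2$. So $0=q_\mu(\tau)\ge(y_\mu-V_\mu(\tau))^2$, and $y=V(\tau)$ as before. Conversely, for an $m$-horizon $\tau$, the choice $y=V(\tau)$ and $y'_\mu=y_\mu^2$ meets all the constraints.

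In discrete time, drop the condition $y_1=1$ and add to $G$ the inequalities
\[
|y_1V_\mu(k)-y_\mu|\le2\,(2^{-k}-y_1).
\]
Let the target be $2^{-k}\le y_1$. If it is reached within $G$ at time $n$, then $y=2^{-n}V(n)$. The positive factor $2^{-n}$ does not affect the signs of $\hat g$ and $\hat h$. Conversely, this $y$ satisfies the new inequalities for all $k\le n$, because $2^{-k}-2^{-n}\ge2^{-n}$ when $k<n$.
\end{proof}

\subsection{Markov chains}

A Markov chain acts linearly on probability distributions. Verifying the resulting sequences of distributions against polyhedral predicates is studied in~\cite{AAGT,ABKNOPV}.

\begin{theorem}
There exist a Markov chain with a positive, rational, diagonalisable transition matrix, and polytopes $G'$ and $T'$ of distributions, such that it is undecidable whether $T'$ is reachable within $G'$ from a given polytope of distributions. The same holds for a continuous-time chain with a rational diagonalisable generator and positive rates.
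\end{theorem}

\begin{proof}
Take the system of Theorem~\ref{th:loop}, of dimension $d$ say. By the proof of Lemma~\ref{lem:horizon}, the sets $P$, $G$, $T$ and all trajectories from $P$ lie in the cube $C$, on which the first coordinate is $1$. Let $\mathbf u\in\rel^{d+1}$ be the uniform distribution, and let $E\bv=(\bv,-\sum_iv_i)$. Define a matrix $S$ by $S\mathbf u=\mathbf u$ and $SE=\epsilon EM$. It is diagonalisable and its columns sum to $1$. Its entries tend to $1/(d+1)$ as $\epsilon\to0$, so they are positive for a small rational $\epsilon>0$.

Choose a rational $c>0$ such that $\mathbf u+cEC$ consists of distributions. Let $P'=\mathbf u+cEP$. Let $G'$ be the convex hull of $\mathbf u$ and $\mathbf u+cEG$, and define $T'$ likewise. The trajectories from $P'$ are $\mathbf u+c\epsilon^kEM^k\bv$ with $\bv\in P$. The first coordinate determines the scale factor, so such a point lies in $G'$ exactly when $M^k\bv\in G$, and similarly for $T'$.

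In continuous time, take the system of Theorem~\ref{th:ode}, and define the generator by $S\mathbf u=0$ and $SE=E(A-\gamma I)$. Its columns sum to $0$, and its off-diagonal entries are positive for a large rational $\gamma$. The trajectories are $\mathbf u+ce^{-\gamma t}Ee^{At}\bv$, and the same argument applies.
\end{proof}

\end{document}
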